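# When the Prior Persists: A Scaling Limit for Joint Graph Diffusion with Latent Sociabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint graph diffusion with a Latent Sociability Prior (LSP) replaces Erdős–Rényi (E-R) noise by noise that depends on the sociabilities of the clean graph. Training then ends in a law that remembers the degrees of the data, while sampling starts from log-normal degrees. We ask whether the optimal denoiser repairs this mismatch, and show that it does not. For power-law sociability graphs with known latents and mean degree of order $d$, the generated degrees converge to an explicit McKean–Vlasov diffusion. It starts from the prior and, for $T$ cosine steps, runs only for time $2\log T/d$. Unless $T$ is exponential in $d$, almost every node keeps the degree that the prior gave it. The E-R prior, in contrast, reaches any target in polynomially many steps. On the exponential scale, plugging predicted latents into the edge kernel creates a further bias, which we remove by posterior averaging. For the closed-form degree encoder, we give a training set of two graphs on which the sampler returns only the rarer one, even after $e^{cn^2}$ steps.

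## 1 Introduction

Discrete diffusion [2, 3] generates a graph by reversing a process that resamples edges independently and ends in an E-R graph. Jamadandi, Keriven and Roumy [1] showed that standard GNNs without node features map a large E-R graph to nearly constant edge predictions. They proposed JointLSP, in which each node carries a sociability that follows a Gaussian diffusion, and sampling starts from a heterogeneous graph.

To keep the forward marginals in closed form, JointLSP resamples edges using the *clean* sociabilities. The fully noised graph therefore still displays the degrees of the training graph, whereas the sampler starts from log-normal sociabilities. Appendix C of [1] notes that these two terminal laws differ. The effect on the generated graphs has, to our knowledge, not been studied.

The effect could be harmless. The sampler re-estimates the sociabilities at every step, it redraws each edge many times, and it contains a Gaussian diffusion trained to carry the prior latents to those of the data. We therefore ask: *does the reverse process forget the sociability prior, and how many steps does this take?* We work with the exact minimizer of the training loss, so that expressivity plays no role.

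We obtain the following results.

1. We find the large-graph limit of the generated degrees for power-law data with known sociabilities (Theorem 4.1). The analysis covers the whole trajectory, including the Gaussian component and the edge-independent updates.
2. We deduce that the degree sequence of the LSP is a fixed point of the optimal sampler whenever $\log T=o(d)$ (Corollary 4.2). This gives an exponential separation in favor of the E-R prior.
3. For the algorithm exactly as published, with its degree encoder and calibration, we prove a mode collapse that persists for $e^{cn^2}$ steps (Theorem 4.4).
4. We show that averaging the edge kernel over the posterior removes the long-run bias. The resulting sampler needs $e^{\Theta(d)}$ steps to recover the degree law, and that many suffice (Theorem 5.1).

## 2 Related work

**Step complexity of discrete diffusion.** When the noise does not depend on the clean sample, polynomially many steps suffice. Dmitriev, Huang and Wei [6] give sharp rates for uniform noise and adaptive rates for masking, with applications to latent-variable random graphs. Wainwright [7] treats arbitrary product references and finds gaps between references that grow like the square root of the dimension. The noise of JointLSP falls outside these analyses, and the gap we obtain is exponential.

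**Mismatched terminal laws.** In image diffusion, a nonzero terminal signal-to-noise ratio leaks information and biases the samples [8, 9]. Setting this ratio to zero removes the leak. We set it to zero throughout, and our mismatch remains because it is carried by the noise itself. Data-dependent couplings [10] start from the true terminal marginal and have no such mismatch. Brešar and Mijatović [11] bound how fast a *forward* process can forget the data, while we study how fast the *reverse* process forgets its start.

**Resampling chains.** At high noise, JointLSP resembles a chain that alternately infers a parameter and redraws the data. Such chains have been solved in conjugate families [12] and related to Wright–Fisher models [13]. Approximate inference is known to distort their stationary law [14]. The closest result to ours is due to Ráth [15]. He shows that degrees in a preferential rewiring model move much more slowly than edges and converge to Cox–Ingersoll–Ross diffusions. We owe to it the picture of two time scales and the square-root noise. His rates are explicit affine functions of the degrees. Ours come from a non-conjugate posterior on $n$ interacting latents, evaluated on graphs that are atypical for the training law. Controlling this posterior to constant order is the main technical step.

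## 3 Background on joint diffusion with the LSP

We recall the model of [1]. A vector $\mathbf u\in\mathbb R^n$ of log-sociabilities defines the Norros–Reittu [5] edge probabilities
$$p_{ij}(\mathbf u)=1-\exp(-e^{u_i+u_j}).$$
The LSP draws $\mathbf u\sim\mathcal N(\mu,\sigma^2I)$ and then independent edges with these probabilities.

Fix a schedule $1=\bar\alpha_0>\dots>\bar\alpha_T=0$, and set
$$\beta_t=1-\bar\alpha_t/\bar\alpha_{t-1},\qquad S=\sum_{t=1}^T\beta_t .$$
For the cosine schedule $\bar\alpha_t=\cos^2(\pi t/2T)$ we have $\beta_t\le 2/(T-t+1)$. Hence $\sum_t\beta_t^2=O(1)$ and $S=2\log T+O(1)$.

**Forward process.** Given a clean pair $(\mathbf u^0,\mathbf E^0)$, the latents follow a DDPM [4]:
$$\mathbf u^t=\mu+\sqrt{\bar\alpha_t}\,(\mathbf u^0-\mu)+\sigma\sqrt{1-\bar\alpha_t}\,\epsilon,\qquad \epsilon\sim\mathcal N(0,I).$$
Independently, at step $t$ each pair $ij$ is redrawn from $\mathrm{Bernoulli}(p_{ij}(\mathbf u^0))$ with probability $\beta_t$.

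**Optimal denoiser.** The loss of [1] is a squared error on the latents plus a cross-entropy on the edges. It is minimized by
$$\hat{\mathbf u}=\mathbb E[\mathbf u^0\mid \mathbf u^t,\mathbf E^t],\qquad \hat p_{ij}(r)=\mathbb P(e^0_{ij}=r\mid \mathbf u^t,\mathbf E^t).$$

**Reverse process.** The sampler starts from the LSP. It draws $\mathbf u^{t-1}$ from the DDPM posterior with $\hat{\mathbf u}$ in place of $\mathbf u^0$, and draws the pairs independently from
$$\sum_{r\in\{0,1\}}q_{\pi_{ij}}(e^{t-1}_{ij}\mid e^t_{ij},e^0_{ij}=r)\,\hat p_{ij}(r),\qquad \pi_{ij}=p_{ij}(\hat{\mathbf u}).\tag{1}$$
Here $q_\pi$ is the bridge of the one-pair forward chain with stationary probability $\pi$. We write $k_i^t$ for the degree of node $i$ in $\mathbf E^t$.

## 4 Issue with the sociability prior

We begin with a setting that should favor JointLSP. The data are themselves sociability graphs, and training uses their true latents, which the encoder of [1] is designed to approximate. Only the law of the sociabilities differs from the prior.

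**Definition 1 (Power-law sociability data).** Let $f$ be a positive, $C^1$, log-concave density on $\mathbb R$. Assume that
$$b(y)=(\log f)'(\log y)$$
is bounded and Lipschitz on $(0,\infty)$, with $b(0^+)\ge 3/2$ and $b(\infty)=-\gamma<-2$. Let $n^{c_0}\le d\le n^{1/3}$ for a fixed $c_0>0$. Set $u_i^0=\frac12\log(d/n)+v_i$, where the $v_i$ are i.i.d. with density $f$ conditioned on $I_n=[-2\log n,\frac14\log d]$. The clean edges are independent with probabilities $p_{ij}(\mathbf u^0)$.

For $v\sim f$, the variable $Y=e^v$ has a power-law tail of index $\gamma$. An example is $\mathbb P(Y>y)=1/(1+y^\gamma)$. By the law of large numbers, the empirical law of the data degrees divided by $d$ converges to
$$\nu_{\rm data}=\mathrm{Law}(Y\,\mathbb EY).$$

For the prior we take $\mu=\frac12\log(d/n)+\mu_0$, with any fixed $\mu_0$ and $\sigma>0$. We use only three of its properties. Call a random $\mathbf E^T$ an *admissible start with law* $\nu_0$ if:

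- the empirical law of $k_i^T/d$ converges in probability to a law $\nu_0$ on $(0,\infty)$;
- $n^{-1}\sum_i\mathbb E(k_i^T/d)^2$ is bounded;
- $\max_ik_i^T\le d^{10/9}$ with probability tending to one.

The largest of $n$ log-normal variables is $n^{o(1)}$, so by Bernstein's inequality the LSP is admissible. Its law $\nu_0=\nu_{\rm LSP}$ is log-normal.

**Theorem 4.1.** *Run JointLSP with the optimal denoiser for the data of Definition 1, from an admissible start with law $\nu_0$. Suppose that $S/d\to\tau\in[0,\infty)$ and $\sum_t\beta_t^2=o(d)$. Then the empirical law of the pairs $(k_i^T/d,\,k_i^0/d)$ converges weakly, in probability, to the law of $(X_0,X_\tau)$, where $X_0\sim\nu_0$ and*
$$\mathrm dX_s=\Big[b\Big(\frac{X_s}{\sqrt{m_s}}\Big)-\frac12-\frac{X_s}{2m_s}\Big]\mathrm ds+\sqrt{2X_s}\,\mathrm dB_s,\qquad m_s=\mathbb EX_s .\tag{2}$$
*This equation has a unique solution with $m$ locally bounded away from $0$ and $\infty$.*

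All proofs are in Appendix A. The mechanism is as follows. A step deletes a fraction $\beta_t$ of the edges at node $i$ and adds new ones at an estimated rate. The noisy graph already reveals the sociabilities, so the posterior mean of this rate is $k_i+b+o(1)$. The data law thus enters only as a correction of order one to a quantity of order $d$. The last two drift terms arise because $e^{\hat u_i}$ is a geometric mean, which loses half a unit of degree at each endpoint. The Gaussian component leaves no trace: it becomes informative only when too little resampling remains.

**The LSP is a fixed point of the optimal sampler.** Under the cosine schedule, $\tau=\lim 2\log T/d$.

**Corollary 4.2.** *Start from the LSP and use the cosine schedule.*

1. *If $\log T=o(d)$, then $k_i^0=(1+o(1))k_i^T$ for all but $o(n)$ nodes, with probability tending to one. The limiting degree law is $\nu_{\rm LSP}$ for every $f$.*
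2. *The laws of $X_\tau$, $\tau\ge0$, stay outside a weak neighborhood of $\nu_{\rm data}$. In particular, if $\log T=O(d)$, the total variation distance between generated and data graphs tends to $1$.*

Part 1 holds for any schedule with $S=o(d)$.

**The E-R prior needs only polynomially many steps.** Sharper bounds of the following kind are known for other schedules [6, 7]. We include a short proof so that the comparison uses the same schedule.

**Lemma 4.3.** *Take any law on $n$-node graphs, and E-R noise with parameter $p\in[n^{-2},1-n^{-2}]$. With the cosine schedule and the optimal denoiser, the trajectory of the edge-independent sampler is within $Cn^4/\sqrt T$ in total variation of the reversed forward process.*

On the data of Definition 1 with $d=n^{1/3}$, the E-R prior therefore succeeds with $n^9$ steps. The LSP fails for all $T\le\exp(Cn^{1/3})$, for every constant $C$. This does not contradict Theorem 4.2 of [1], which concerns one application of a GNN with fixed weights.

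**The degree encoder.** In practice the latents are unknown, and [1] sets
$$u_i^0=\mu+\log(k_i+\delta)-\frac1n\sum_j\log(k_j+\delta),$$
where $k_i$ are the clean degrees and $\delta>0$ is fixed. The parameter $\sigma$ is the pooled standard deviation of these latents, and $\mu$ is chosen to match the edge density of the data. We now analyze this version on a training set of two graphs.

Let $G_{\rm reg}$ be any regular graph on $n$ nodes. Let $G_{\rm hub}$ have $\varepsilon n+O(1)$ hubs adjacent to every node, with the other nodes split into two equal cliques. The data law picks $G_{\rm reg}$ with probability $\eta$ and $G_{\rm hub}$ otherwise, and relabels the nodes uniformly.

**Theorem 4.4.** *There are absolute constants $\varepsilon,c>0$ such that the following holds for every fixed $\eta\in(0,1/2]$. Run JointLSP with the degree encoder, its calibrated prior, the cosine schedule and the optimal denoiser. If $n^9\le T\le e^{cn^2}$, the output is isomorphic to $G_{\rm reg}$ with probability tending to one. If $G_{\rm reg}$ is complete, this holds for all $T\le e^{cn^2}$.*

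So 99% of the training graphs can have hubs while the sampler asymptotically never produces one. By Lemma 4.3, the E-R prior reproduces both graphs in the right proportions with $n^9$ steps.

## 5 Posterior-averaged joint diffusion

Equation (2) reveals two separate problems: the clock is slow and the drift is wrong. The drift is wrong even with a perfect prior. Since $\mathbb Eb(Y)=\int f'=0$, starting from $\nu_0=\nu_{\rm data}$ gives $m_0'=-1$, so the sampler loses edges.

We correct the drift by replacing $\pi_{ij}$ in (1) with
$$\pi_{ij}=\mathbb E[p_{ij}(\mathbf u^0)\mid\mathbf u^t,\mathbf E^t].\tag{3}$$
This is the optimal output of one extra pairwise head, trained by cross-entropy against $p_{ij}(\mathbf u^0)$. The forward process is unchanged.

**Theorem 5.1.** *With the choice (3), Theorem 4.1 holds with (2) replaced by*
$$\mathrm dX_s=b\big(X_s/\sqrt{m_s}\big)\,\mathrm ds+\sqrt{2X_s}\,\mathrm dB_s .\tag{4}$$
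*If $\nu_0=\nu_{\rm data}$, then $X_\tau\sim\nu_{\rm data}$ for all $\tau$. For every admissible start, $\mathrm{Law}(X_\tau)\to\nu_{\rm data}$ as $\tau\to\infty$.*

Fix an accuracy, in the bounded Lipschitz metric, smaller than the distance from $\nu_{\rm LSP}$ to $\nu_{\rm data}$. By Theorem 5.1 and continuity at $\tau=0$, there are $0<c_1<c_2$ with the following property. Started from the LSP, the averaged sampler misses this accuracy when $T\le e^{c_1d}$ and attains it when $T=\lceil e^{c_2d}\rceil$.

Avoiding this cost requires a prior that fits the whole sociability law. For example, drawing $v_i$ from $f$ conditioned on $e^{v_i}\le d^{1/10}$ gives an admissible start with law $\nu_{\rm data}$.

## 6 Conclusion

When the edge noise depends on the clean sociabilities, the optimal denoiser reads them from the noisy graph and has almost no reason to change them. The generated degrees then come from the prior and move on a clock of length $S/d$. We have identified their limit on this clock, along with a bias of the published reverse kernel and a correction for it.

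**Limitations and future work.** Theorems 4.1 and 5.1 assume known latents and a polynomially growing mean degree. They take $n\to\infty$ at finite $\tau$ and do not cover $S/d\to\infty$. For the degree encoder we prove a collapse but no scaling limit. All results concern the optimal denoiser, and a trained network may behave differently on inputs that are rare in training. We report no experiments. With $T=500$ one has $S\approx11$, comparable to the mean degrees in [1], so those experiments are not in the frozen regime. Our results predict that the influence of the prior grows with the mean degree.

## A Proofs

We use the following standard facts.

- **(F1)** A martingale started at $0$, with increments bounded by $1$ and predictable variation at most $V$, exceeds $y$ with probability at most $\exp(-y^2/(2(V+y)))$ [17].
- **(F2)** One-dimensional equations with diffusion coefficient $\sqrt{2x}$ and a continuous drift that is Lipschitz in $x$ are pathwise unique. For two solutions driven by the same Brownian motion, with drift processes $H,H'$,
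$$\mathbb E|X_s-X'_s|\le\mathbb E|X_0-X_0'|+\mathbb E\int_0^s\operatorname{sgn}(X_r-X_r')(H_r-H_r')\,\mathrm dr .$$
The solutions are ordered if their initial values and drift functions are ordered [18, §5.2].
- **(F3)** A recurrent one-dimensional diffusion with finite speed measure converges in law to its normalized speed measure [19, Ch. 23].

### A.1 One reverse step

Write $a=\bar\alpha_t$, $a'=\bar\alpha_{t-1}$ and $\beta=\beta_t$. By Bayes' rule, the bridge $q_\pi$ flips a pair with the following probabilities:
$$\begin{array}{c|cc} & e^0\ne e^t & e^0=e^t\\ \hline e^t=0 & \beta\,\dfrac{a'+(1-a')\pi}{1-a} & \beta\,\dfrac{(1-a')\pi(1-\pi)}{1-(1-a)\pi}\\[2ex] e^t=1 & \beta\,\dfrac{1-(1-a')\pi}{1-a} & \beta\,\dfrac{(1-a')\pi(1-\pi)}{a+(1-a)\pi}\end{array}\tag{5}$$
Each entry is at most $\beta/(1-a)\le1$.

In Sections A.1 to A.4 the data are those of Definition 1. We treat both samplers at once, with $\theta=1$ for (1) and $\theta=0$ for (3). Set
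$$H(x,m)=b(x/\sqrt m)-\theta\Big(\frac12+\frac{x}{2m}\Big),\qquad \mathcal L_m\varphi=H(x,m)\varphi'+x\varphi''.$$
Let $L=\sup|b|$ and let $L'$ be the Lipschitz constant of $b$.

Put $w_i=e^{u_i^0}$ and $x_{ij}=w_iw_j$. Then $w_i\le\bar w:=d^{3/4}n^{-1/2}$ and $x_{ij}\le\bar w^2\le d^{-3/2}$. The notation $j\not\sim i$ means that $j\neq i$ is not a neighbor of $i$ in $\mathbf E^t$.

Given $\mathbf u^0$, each pair follows a stationary reversible chain. The posterior of $v\in I_n^n$ given $(\mathbf u^t,\mathbf E^t)$ is therefore proportional to
$$\prod_i f(v_i)\,e^{h_i^t(v_i-\mu_0)-\rho_t(v_i-\mu_0)^2/2}\prod_{i<j,\ i\sim j}(1-e^{-x_{ij}})\prod_{i<j,\ i\not\sim j}e^{-x_{ij}},\tag{6}$$
where
$$\rho_t=\frac{a}{\sigma^2(1-a)},\qquad h^t=\frac{\sqrt a\,(\mathbf u^t-\mu)}{\sigma^2(1-a)}.$$
We write $\langle\cdot\rangle$ for expectation under (6), and $\bar p_{ij}=\langle p_{ij}(\mathbf u^0)\rangle$.

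**Lemma A.1.** *At every state, up to factors $1+O(d^{-3/2})$, a present edge is deleted with probability $\beta$ and an absent edge is added with probability $\beta\,(a'\bar p_{ij}+(1-a')\pi_{ij})$.*

*Proof.* The posterior probability that $e^0\ne e^t$ is $(1-a)\bar p$ for an absent edge and $(1-a)(1-\bar p)$ for a present one. Insert these weights in (5) and use $\pi,\bar p\le d^{-3/2}$. For the bottom right entry, note that
$$\frac{\pi(a+(1-a)\bar p)}{a+(1-a)\pi}\le\pi+\bar p.\qquad\square$$

The influence of the Gaussian component on (6) is measured by
$$\Theta_t=\max_i\sup_{v\in I_n}|h_i^t-\rho_t(v-\mu_0)|.$$

**Lemma A.2.** *With probability tending to one, the sampler satisfies $\Theta_t\le n^{-1/3}$ whenever $\bar\alpha_t\le1/n$, and $\Theta_t\le d^{2/3}$ whenever $\bar\alpha_t\le1-d^{-3/5}$.*

*Proof.* In these coordinates the DDPM update takes its stochastic localization form [16]. We have $h^T=0$ and, for $t\ge2$,
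$$h^{t-1}=h^t+(\rho_{t-1}-\rho_t)(\hat{\mathbf u}-\mu)+\sqrt{\rho_{t-1}-\rho_t}\,\xi^t,\qquad \xi^t\sim\mathcal N(0,I).$$
Here $|\hat u_i-\mu|\le3\log n$, and the accumulated noise is a Brownian motion observed at the times $\rho_t$. Given $\rho_*$, the reflection principle and a union bound over $i$ show that, with probability $1-o(1)$,
$$\Theta_t\le(6\rho_*+\sqrt{\rho_*})\log n\quad\text{whenever }\rho_t\le\rho_*.$$
Apply this with $\rho_*=2/(\sigma^2n)$ and with $\rho_*=d^{3/5}/\sigma^2$. $\square$

### A.2 Posterior estimates

For the current graph, let $X_i=k_i/d$ and $m=n^{-1}\sum_iX_i$. Let $\zeta$ be the fraction of nodes with $k_i<\sqrt d$.

Fix $R>1$ and put $\Delta=d^{9/8}$. A state is *good* if
$$\max_ik_i\le\Delta,\qquad m\in[1/R,R],\qquad \Theta_t\le d^{2/3}.$$
It is *quiet* if moreover $\Theta_t\le n^{-1/3}$. Nothing else is assumed about the graph. Constants may depend on $R$, and all estimates are uniform over nodes and over such states.

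Define
$$A_i=\sum_{j\not\sim i}x_{ij},\qquad \bar\lambda_i=\langle A_i\rangle,\qquad \hat\lambda_i=\sum_{j\not\sim i}e^{\langle\log x_{ij}\rangle}.$$
By Jensen's inequality, $\hat\lambda_i\le\bar\lambda_i$.

**Lemma A.3.**

(a) *At a good state, $\bar\lambda_i=k_i+O(d^{2/3})$ and $\hat\lambda_i=k_i+O(d^{2/3}(1+X_i))$.*

(b) *At a quiet state, $\bar\lambda_i=k_i+O(1)$ and $\hat\lambda_i=k_i+O(1+X_i)$. If also $k_i\ge\sqrt d$, then*
$$\bar\lambda_i=k_i+b(X_i/\sqrt m)+o(1)(1+X_i),$$
$$\hat\lambda_i=\bar\lambda_i-\frac12-\frac{X_i}{2m}+o(1)(1+X_i)+O(\zeta X_i).$$

*Proof.* Call an event *overwhelming* if its complement has posterior probability $O(n^{-K})$ for every $K$. All variables below are polynomially bounded on $I_n^n$, so such complements can be ignored in expectations.

*Step 1: the law of one coordinate.* Let $W=\sum_jw_j$ and $W_i=\sum_{j\not\sim i}w_j$, so that $A_i=w_iW_i$. We have
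$$\partial_{v_i}\log(1-e^{-x_{ij}})=\frac{x_{ij}}{e^{x_{ij}}-1}\in[1-x_{ij},1].$$
Given the other coordinates $v_{-i}$, the log-density of $v_i$ therefore has derivative
$$k_i-A_i+r_i,\qquad |r_i-b(e^{v_i})|\le\Theta_t+d^{-3/8}.\tag{7}$$
Thus $|r_i|\le M$, with $M=2d^{2/3}$ at good states and $M=L+1$ at quiet states.

Given $v_{-i}$, the variable $A_i$ ranges over $[A_-,A_+]$, where $A_-\le1/n$ and $A_+=\bar wW_i$. Let $\Gamma_\kappa$ be a unit-scale Gamma variable of shape $\kappa$, with $\Gamma_\kappa=0$ for $\kappa\le0$. The log-density of $\log\Gamma_\kappa$ has derivative $\kappa-\Gamma_\kappa$. Monotonicity of likelihood ratios then gives, conditionally on $v_{-i}$, the stochastic ordering
$$(\Gamma_{k_i-M}\mid\Gamma_{k_i-M}\le A_+)\ \preceq\ A_i\ \preceq\ (\Gamma_{k_i+M}\mid\Gamma_{k_i+M}\ge A_-).\tag{8}$$

*Step 2: the upper endpoint is far away.* A change of variables gives
$$\mathbb P(\Gamma_\kappa\le y)\le2^{-\kappa}e^y\,\mathbb P(\Gamma_\kappa\le2y).$$
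Apply this in (8) with $y=\frac14\min(k_i,A_+)$. With overwhelming probability, every node with $k_i\ge d/(2R)$ satisfies
$$w_i\ge\tfrac14k_i\min(1/W,\ \bar w/\Delta).$$
These nodes have total degree at least $nd/(2R)$, and $\bar w/\Delta=d^{1/8}/\sqrt{nd}$. Summing over them yields $W\ge\sqrt{nd/(8R)}$ for large $n$. Since $W-W_i\le(\Delta+1)\bar w$, it follows that
$$W_i=W(1+O(d^{-3/2})).\tag{9}$$
The event $\Omega_i=\{W_i\ge\frac12\sqrt{nd/(8R)}\}$ is thus overwhelming and depends only on $v_{-i}$. On it, $A_+\ge cd^{5/4}\gg\Delta$. The conditioning on the left of (8) is then negligible, and the one on the right removes probability at most $1/n$.

*Step 3: good states.* Gamma tail bounds and (8) show that $|A_i-k_i|\le3d^{2/3}$ for all $i$, with overwhelming probability. Put $A=\sum_jA_j$. Together with (9), this gives
$$A=W^2(1+O(d^{-3/2}))=ndm\,(1+O(d^{-1/3})),\qquad x_{ij}=\frac{A_iA_j}{A}\,(1+O(d^{-3/2})).\tag{10}$$
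Let $g_i=e^{\langle\log A_i\rangle}$ and $g=e^{\langle\log A\rangle}$. Then $g_i=k_i+O(d^{2/3})$. This follows from concentration if $k_i\ge6d^{2/3}$, and from $0<g_i\le\bar\lambda_i$ otherwise.

Node $i$ and its neighbors contribute $O(\Delta^2)$ to $\sum_jg_j$, which is of order $nd$. Hence (10) gives
$$\hat\lambda_i=g_i\,\frac{\sum_jg_j}{g}\,(1+O(d^{-3/2})).\tag{11}$$
The fraction is $1+O(d^{-1/3})$, which proves (a).

*Step 4: one node at a quiet state.* Now $M$ is constant. On $\Omega_i$, (8) implies
$$\langle A_i\mid v_{-i}\rangle=k_i+O(1),\qquad \big\langle|A_i-k_i|^q\mid v_{-i}\big\rangle=O((k_i+1)^{q/2}),\quad q=2,3.\tag{12}$$
Since $\mathbb E\log\Gamma_\kappa\ge\log(\kappa-1)$ for $\kappa\ge2$, (8) and Jensen's inequality also give $g_i=k_i+O(1)$.

Suppose $k_i\ge\sqrt d$, and work on $\Omega_i$. The derivative (7) is at least $k_i/2$ on the first two units of $I_n$ and at most $-d$ on the last two. The conditional density at both endpoints is therefore at most $e^{-\sqrt d/2}$. Integrating (7) by parts against $1$ and against $A_i-k_i$ gives, up to negligible terms,
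$$\langle A_i-k_i\rangle=\langle r_i\rangle,\qquad \langle(A_i-k_i)^2\rangle=\langle A_i\rangle+\langle(A_i-k_i)r_i\rangle=k_i+O(\sqrt{k_i}).$$
The event $A_i\ge k_i/2$ is overwhelming. A Taylor expansion, with remainder bounded by (12), yields
$$\langle\log A_i\rangle=\log k_i+\frac{\langle r_i\rangle-1/2}{k_i}+O(k_i^{-3/2}),\qquad\text{so}\qquad g_i=\bar\lambda_i-\tfrac12+o(1).\tag{13}$$
By (9) and (10), $e^{v_i}=X_i/\sqrt m+O(d^{-1/3}(1+X_i))$ with overwhelming probability. Since $b$ is Lipschitz, this gives the expansion of $\bar\lambda_i$.

*Step 5: the common factor.* Let $F=\sum_j(A_j-k_j)$. The terms of $A$ that involve $v_i$ add up to $2A_i$. Hence $F_i=F-2(A_i-k_i)$ depends only on $v_{-i}$. By (12),
$$\langle F^2\rangle=\sum_i\langle(A_i-k_i)F_i\rangle+2\sum_i\langle(A_i-k_i)^2\rangle\le Cn\langle F^2\rangle^{1/2}+Cnd .$$
So $\langle F^2\rangle=O(n^2)$. Expanding $\log A=\log(ndm+F)$ with the help of (10) gives $g=\langle A\rangle(1+O(d^{-2}))$.

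By Step 4, $\langle A\rangle-\sum_jg_j=n(\frac12+o(1)+O(\zeta))$. Therefore
$$\frac{\sum_jg_j}{g}=1-\frac{\frac12+o(1)+O(\zeta)}{dm}.$$
Inserting this in (11), and using $g_i=k_i+O(1)$ and (13), proves the claims on $\hat\lambda_i$. $\square$

### A.3 Proof of Theorem 4.1 and of the limit in Theorem 5.1

Call step $t$ *early* if $\bar\alpha_{t-1}\le1/n$, *late* if $\bar\alpha_t>1-d^{-3/5}$, and *middle* otherwise. Since $\beta_t\le\min(1,\log(\bar\alpha_{t-1}/\bar\alpha_t))$,
$$\sum_{\rm middle}\beta_t\le1+\log n,\qquad\sum_{\rm late}\beta_t\le2d^{-3/5},\qquad\frac1d\sum_{\rm early}\beta_t\to\tau .\tag{14}$$
Fix $R$. Stop the chain if it is about to take an early step from a state that is not quiet, or a middle step from a state that is not good. Steps 1 to 4 below concern the stopped chain before the late steps.

**Step 1: increments.** Let $D_i=k_i^{t-1}-k_i^t$, and let $\mathbb E_t$ denote expectation given the current state. The variable $D_i$ is a signed sum of independent Bernoulli variables. By Lemmas A.1 and A.3(a),
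$$\mathbb E_tD_i=\beta\big[\bar\lambda_i-k_i-\theta(1-a')(\bar\lambda_i-\hat\lambda_i)+o(1)\big],\qquad \mathrm{Var}_tD_i=O(\beta d(1+X_i)).\tag{15}$$
The drift is at most $C\beta$ at early steps and at most $C\beta d^{2/3}$ at middle steps. Its running sum is thus bounded above by $Cd$. Doob's inequality gives
$$\mathbb E\big[\sup_tX_i^2\mid\mathbf E^T\big]\le C\big(1+(k_i^T/d)^2\big).\tag{16}$$

Reveal the pairs one at a time and apply (F1) with $V=O(\Delta d)$. A node that starts below $d^{10/9}$ exceeds $\Delta$ with probability at most $e^{-cd^{1/8}}$. With Lemma A.2, this shows that outside an event of probability $o(1)$, the chain can stop only because $m$ leaves $[1/R,R]$.

At early steps, Lemma A.3(b) gives the sharper estimate
$$\mathrm{Var}_tD_i=2\beta k_i+O\big(\beta(1+X_i)+\beta^2k_i\big),$$
and Rosenthal's inequality gives $\mathbb E_t|D_i|^3=O(\beta\Delta^{3/2})=o(\beta d^2)$. Let $\varphi$ have bounded derivatives of orders one to three. Taylor's formula yields
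$$\mathbb E_t\varphi(X_i+D_i/d)-\varphi(X_i)=\frac\beta d\Big[\mathcal L_m\varphi(X_i)+O\big(\zeta X_i+\mathbf 1_{k_i<\sqrt d}\big)|\varphi'(X_i)|\Big]+\mathcal E,\tag{17}$$
where $|\mathcal E|\le C_\varphi(1+X_i)(o(1)\beta+\beta^2)/d$ and the constant in $O(\cdot)$ does not depend on $\varphi$. Since $\sum_t\beta_t^2=o(d)$, these remainders sum to $o(1)(1+\sup_tX_i)$.

We also need a bound for averages $n^{-1}\sum_i\psi_i\varphi(X_i)$, with bounded weights $\psi_i$ determined by the past. One flip changes such an average by $O(1/(nd))$, and a step makes $O(\beta nd)$ flips in expectation. By the Efron–Stein inequality, the martingale part of the average has total variance
$$O(S/(nd))=O(1/n).\tag{18}$$

**Step 2: few degrees become small.** Fix $0<\epsilon<\epsilon_0<1$. Let $\varphi(x)=x-\log x$ on $[\epsilon,\infty)$, extended smoothly to $[0,\epsilon]$ with $\varphi\ge\varphi(\epsilon)$ there.

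Since $b(0^+)\ge3/2$, we have $1-Cx\le H(x,m)\le L$. For $x\ge\epsilon$ it follows that
$$\mathcal L_m\varphi=H-(H-1)/x\le C.$$
The bracket in (17) is therefore at most $C(1+X_i)$ while $X_i\ge\epsilon$, with $C$ independent of $\epsilon$.

By optional stopping and (16), a node that starts with $X_i\in[\epsilon_0,1/\epsilon_0]$ falls below $\epsilon$ during the early steps with probability at most $C(\epsilon_0)/\log(1/\epsilon)+o(1)$. Let $n\to\infty$, then $\epsilon\to0$, then $\epsilon_0\to0$. Since $\nu_0$ is carried by $(0,\infty)$, we obtain
$$\mathbb E\sup_{\rm early}\zeta\to0.\tag{19}$$

**Step 3: the chain does not stop.** Average (17) over $i$ with $\varphi(x)=x$. By (18) and (19), the change in $m$ is, uniformly over the early steps and up to $o(1)$ in probability, the running sum of
$$\frac{\beta_t}d\Big[\frac1n\sum_ib(X_i/\sqrt m)-\theta\Big].$$
The bracket lies between $\frac12-L'\sqrt m$ and $L$. The initial value of $m$ converges to $m_0=\mathbb EX_0>0$. Hence $m$ stays within $o(1)$ of
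$$\big[\min(m_0,(2L')^{-2}),\ m_0+L\tau\big].$$
By (14), (15), (18) and Lemma A.3(a), the middle steps move $m$ by $o(1)$. The interval does not depend on $R$. Choosing $R$ so that it lies inside $(1/R,R)$, the chain stops with probability $o(1)$.

**Step 4: the early steps.** Give step $t$ duration $\beta_t/d$, and extend each path $X_i(\cdot)$ as a constant after the early steps. Let $Q_n$ be the empirical law of these $n$ paths. We follow the martingale method for mean-field limits [20].

By Lemma A.3(b), (15), (16) and Aldous' criterion, the path of a uniformly chosen node is tight. Its limits are continuous, because the third moments of its jumps sum to $o(1)$. Hence the random measures $Q_n$ are tight, with limits carried by continuous paths that are constant after $\tau$.

Take $\varphi\in C_c^\infty(\mathbb R)$, times $s<s'\le\tau$, and a bounded continuous functional $\psi$ of the path up to time $s$. Write $m_r(Q)=\int x_r\,Q(\mathrm dx)$. By (17), (18) and (19),
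$$\int\psi(x)\Big[\varphi(x_{s'})-\varphi(x_s)-\int_s^{s'}\mathcal L_{m_r(Q_n)}\varphi(x_r)\,\mathrm dr\Big]Q_n(\mathrm dx)\to0$$
in probability. The bound (16) lets $m_r(Q_n)$ pass to the limit. So every limit $Q$ is almost surely the law of a weak solution of
$$\mathrm dX_s=H(X_s,\mathbb EX_s)\,\mathrm ds+\sqrt{2X_s}\,\mathrm dB_s,\qquad X_0\sim\nu_0,\tag{20}$$
with mean in $[1/R,R]$. This also proves existence on every bounded interval.

For uniqueness, take two solutions with means $m,m'$. By (F2), they can be realized with the same $X_0$ and $B$. We have
$$|H(x,m)-H(x',m')|\le C|x-x'|+C(1+x)|m-m'|$$
and $|m_s-m_s'|\le\mathbb E|X_s-X_s'|$. Now (F2) and Grönwall's lemma give $X=X'$. Hence $Q_n$ converges in probability to the law of this solution.

**Step 5: the remaining steps.** Over the middle steps, $X_i$ has total absolute drift $O((1+\sup X_i)d^{-1/3}\log n)$ and predictable variation $O((1+\sup X_i)d^{-1}\log n)$. By (16), the mean absolute change of the $X_i$ is $o(1)$.

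At a late step, Lemma A.1 bounds the expected number of additions at a node by $2\beta n\bar w^2=2\beta d^{3/2}$. It bounds the expected number of deletions by $2\beta k_i$. By (14), the late steps together make $O(d^{9/10})$ flips per node on average, which is $o(d)$. The limit found in Step 4 is therefore unchanged. $\square$

### A.4 Proof of Corollary 4.2 and of the rest of Theorem 5.1

Part 1 of the corollary is the case $\tau=0$, since $X_0>0$.

**A frozen equation.** For $c>0$, consider
$$\mathrm dX^c=b(X^c/c)\,\mathrm ds+\sqrt{2X^c}\,\mathrm dB.$$
Its scale density $1/f(\log(x/c))$ is integrable at neither $0$ nor $\infty$, so it is recurrent. Its speed density is proportional to $f(\log(x/c))/x$, the density of $cY$. By (F3), $X_s^c\to cY$ in law.

Since $f$ is log-concave, $b$ is nonincreasing. By (F2), the $L^1$ distance between two copies driven by the same $B$ does not increase. Comparing with a stationary copy gives
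$$\mathbb EX_s^c\le\mathbb EX_0^c+2c\,\mathbb EY.\tag{21}$$
Moreover, $\mathbb EX_s^c\to c\,\mathbb EY$. Indeed, a copy started below $x$ is dominated by a stationary copy conditioned to start above $x$, which gives uniform integrability. Integrable starts follow by truncation and the $L^1$ contraction.

**Bounds on the mean.** Let $X$ solve (20). We have $H(x,m)\le b(x/c)$ whenever $m\le c^2$. Take $c^2=\sup_{r\le s}m_r$. Comparison and (21) give $c^2\le m_0+2c\,\mathbb EY$, so $\bar m=\sup_sm_s$ is finite. Also $m_s'\ge\frac12-L'\sqrt{m_s}$, so $\inf_sm_s>0$.

**The case $\theta=1$.** The law $\nu_{\rm LSP}$ has all moments. For integers $q\ge2$, Itô's formula gives
$$\frac{\mathrm d}{\mathrm ds}\mathbb EX_s^q\le q(L+q-1)\,\mathbb EX_s^{q-1}-\frac q{2\bar m}\mathbb EX_s^q .$$
By induction, $\sup_s\mathbb EX_s^q<\infty$. By Fatou's lemma, every law in the weak closure of $\{\mathrm{Law}(X_s)\}$ has a finite $q$-th moment. For $q>\gamma$ this excludes $\nu_{\rm data}$.

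If $\log T=O(d)$, every subsequence has a further subsequence along which $S/d$ converges. Along it, the empirical degree law distinguishes generated graphs from data graphs with vanishing error. This proves part 2.

**The case $\theta=0$.** For $c=\mathbb EY$, the stationary $X^c$ has law $\nu_{\rm data}$ and mean $c^2$, so it solves (4). This proves the invariance of $\nu_{\rm data}$.

Now take any admissible start. If $c^2>\limsup m_s$, then from some time on $X$ is dominated by a copy of $X^c$. So $\limsup m_s\le c\,\mathbb EY$, and letting $c$ decrease gives $\limsup m_s\le(\mathbb EY)^2$.

Comparing from below with $0<c^2<\liminf m_s$ gives $\liminf m_s\ge(\mathbb EY)^2$ in the same way. Thus $X$ is eventually squeezed between copies of $X^{c_-}$ and $X^{c_+}$ for any $0<c_-<\mathbb EY<c_+$. Its law converges to $\nu_{\rm data}$. $\square$

### A.5 Proof of Lemma 4.3

Let $N=\binom n2$. The forward process is Markov and ends exactly in the E-R law. The sampler's kernel is the product of the one-pair marginals of the true reverse kernel. It suffices to sum the total variation distances $\mathrm{TV}_t$ between the two kernels, averaged under the true process. We bound them in two ways.

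First, let $r_e$ be the common flip probabilities and $J$ the number of flips. Under either kernel,
$$\mathbb P(\text{only }e\text{ flips})=r_e-\mathbb P(e\text{ flips},\,J\ge2).$$
So $\mathrm{TV}_t$ is at most $3/2$ times the sum of the two values of $\mathbb EJ(J-1)$. For the true kernel, this value averages to at most $N^2\beta_t^2$. For the product kernel it is at most $(\sum_er_e)^2$. Here $\mathbb E\sum_er_e\le N\beta_t$, and $r_e\le\beta_t/(1-\bar\alpha_t)$ by (5). Hence
$$\mathbb E\,\mathrm{TV}_t\le3N^2\beta_t^2/(1-\bar\alpha_t).$$

Second, both kernels are mixtures of products of bridges. The two entries in each row of (5) differ by at most $C\bar\alpha_{t-1}/\min(p,1-p)$. Hence
$$\mathrm{TV}_t\le Cn^4\bar\alpha_{t-1}.$$

With $\ell=T-t+1$, the cosine schedule satisfies $\bar\alpha_{t-1}\le C\ell^2/T^2$ and $\beta_t^2/(1-\bar\alpha_t)\le C/\ell^2$. Use the second bound for $\ell\le\sqrt T$ and the first for $\ell>\sqrt T$. $\square$

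### A.6 Proof of Theorem 4.4

**Calibration.** Let $\varepsilon_n\to\varepsilon$ be the fraction of hubs. The encoder assigns $\mu$ to every node of $G_{\rm reg}$. On $G_{\rm hub}$ it assigns $\mu+(1-\varepsilon_n)\kappa$ to hubs and $\mu-\varepsilon_n\kappa$ to the other nodes, where $\kappa\to\log\frac2{1+\varepsilon}$.

For small $\varepsilon$ and large $n$, we have $c\varepsilon\le\sigma^2\le\varepsilon$, and the edge density of the data lies in $[1/5,4/5]$. Hence $|\mu|$ is bounded by an absolute constant. Put $p_0=1-\exp(-e^{2\mu})$, and let $\omega_t$ be the posterior probability of the hub class at time $t$.

**The start selects the regular class.** At $t=T$ the Gaussian component carries no information. The regular class gives the E-R law with parameter $p_0$. The hub class gives a mixture, over hub sets $U$, of product laws with parameters $p_{ij}^U$.

Let $\Lambda_U$ be the log-likelihood ratio of $p^U$ against $p_0$, evaluated on the LSP sample. Write $\mathbf u^T=\mu+\sigma\xi$. Then
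$$\mathbb E[\Lambda_U\mid\xi]=-\sum_{i<j}\mathrm{KL}(p_0\,\|\,p^U_{ij})+\sum_{i<j}\big(p_{ij}(\mathbf u^T)-p_0\big)\big(\operatorname{logit}p_{ij}^U-\operatorname{logit}p_0\big).$$
The first term is at most $-c\varepsilon n^2$, from the pairs that meet $U$. The logit difference is $O(1)$ on these pairs and $O(\varepsilon)$ on the others. Also $|p_{ij}(\mathbf u^T)-p_0|\le\sigma(|\xi_i|+|\xi_j|)$.

With probability $1-o(1)$ we have $\sum_i\xi_i^4\le4n$. Hölder's inequality then bounds the second term, for all $U$ at once, by
$$C\sigma n\Big(\sum_{i\in U}|\xi_i|+\varepsilon\sum_j|\xi_j|\Big)\le C\varepsilon^{5/4}n^2 .$$
These constants are absolute, so we can fix $\varepsilon$ small enough that the first term dominates. From now on constants may depend on this $\varepsilon$.

Hoeffding's inequality and a union bound over at most $2^n$ sets give $\max_U\Lambda_U\le-cn^2$ with probability $1-o(1)$. On this event, $\omega_T\le e^{-cn^2}/\eta$.

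**The regular class stays selected along its own forward process.** Given the clean graph, the noisy edges are independent. In the regular class all expected degrees are equal. In the hub class, the expected degree of a hub exceeds that of the other nodes by at least $2c'n$ at every $t$, because this holds for both the clean graph and the noise.

Let $\mathcal T$ be the event that some set of $\varepsilon_nn$ nodes has mean degree at least $c'n$ above that of its complement. By Hoeffding's inequality and the same union bound, the time-$t$ laws of the two classes satisfy
$$q_t^{\rm reg}(\mathcal T)+q_t^{\rm hub}(\mathcal T^c)\le e^{-cn^2}.$$
Since $\omega_t\,q_t^{\rm reg}\le q_t^{\rm hub}/\eta$ pointwise, we get $\mathbb E_{\rm reg}\,\omega_t\le e^{-cn^2}/\eta$.

By Markov's inequality, there is an absolute $c_1>0$ with the following property. If $T\le e^{c_1n^2}$, then with probability $1-o(1)$ the forward process of the regular class has $\omega_t\le e^{-3c_1n^2}$ for all $1\le t<T$. We take $c_1$ small enough that the same bound holds for $\omega_T$ under the LSP.

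**Coupling.** Consider the reference sampler that uses the optimal denoiser of the regular class alone, with the same $\mu$ and $\sigma$. It has $\hat{\mathbf u}\equiv\mu$, and its first step ignores its input. Its Gaussian component is exact and independent of its edges, which follow the E-R sampler with parameter $p_0$.

By Lemma 4.3, when $T\ge n^9$ its trajectory from time $T-1$ on is within $o(1)$ of the reversed forward process of the regular class. If $G_{\rm reg}$ is complete, that process has independent pairs, and the reference sampler is exact for every $T$. In both cases, with probability $1-o(1)$, it outputs a copy of $G_{\rm reg}$ and has $\omega_t\le e^{-3c_1n^2}$ throughout.

At a common state, the outputs of the two denoisers differ by at most $\omega_t$ in each coordinate. The entries of (5) are uniformly Lipschitz for $\pi$ in a compact subset of $(0,1)$. So the edge kernels differ by $O(n^2\omega_t)$ in total variation.

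For $t\ge2$, the Gaussian kernels differ by at most $\sqrt{n\rho_1}\,\omega_t\le\sqrt n\,T\omega_t/\sigma$, by the form of the update in the proof of Lemma A.2. The last Gaussian update does not affect the output graph.

Couple the two samplers step by step from the same LSP sample. Their outputs differ with probability at most
$$o(1)+Cn^2T^2e^{-3c_1n^2}=o(1).$$
This proves the theorem with $c=c_1$. $\square$
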